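# Excitation Implies Scattering: Finite-Sample Blind Identification of Linear Systems with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Poe, Tadipatri, Haeffele and Vidal recently showed that volume minimization recovers a fully observed linear system and its unknown sparse inputs whenever the trajectory is persistently scattering. However, this hypothesis involves the unobserved inputs, and it was left open which systems satisfy it and after how many samples. In this work, we consider random sparse inputs of any density below one. After reweighting the samples by their leverage, we show that the hypothesis can be replaced by an excitation test on the observed states. This gives exact recovery without a mixing assumption, from a nearly linear number of samples even for random walks. We also determine the reach of the original, unweighted program. On a controllable system started at rest, it succeeds with probability tending to one if and only if the spectral radius is at most one. With $n$ states and $m$ inputs, $\tilde O(mn^2)$ samples then suffice uniformly over all such systems, and the exponent of $n$ is optimal.

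## I. Introduction

Identification asks for the parameters of a dynamical system given a record of its behavior. Consider a trajectory of the linear time invariant system

$$x_{t+1}=A_\natural x_t+B_\natural u_t,\qquad A_\natural\in\mathbb R^{n\times n},\quad B_\natural\in\mathbb R^{n\times m},\quad \ker B_\natural=0. \tag{1}$$

Let $X$ and $U_\natural$ have rows $x_t^\top$ and $u_t^\top$ for $0\le t<T$, and let $X_+=[x_1,\dots,x_T]$. With known inputs, the system is determined exactly when $[X,U_\natural]$ has full column rank, which is the persistent excitation condition [2]. In particular, every method needs $T\ge n+m$.

In the *blind* problem, the inputs are unknown but sparse. Poe et al. [1] extended the volume approach to dictionary learning of Hu and Huang [3] to this setting. They proved global identifiability under a deterministic condition called *persistent scattering*, and left its non-asymptotic statistical analysis as an open problem.

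Existing sample bounds do not settle this problem. The $O(m\log m)$ bound in [3] concerns independent samples, which corresponds to knowing $A_\natural$. Nonsmooth estimators recover $A_\natural$ exactly under sparse, even adversarial, disturbances [4], [5], but they do not recover an input matrix. Moreover, the bound in [5] requires $\|A_\natural\|<1$ and grows as $(1-\|A_\natural\|)^{-2}$. Least squares can be analyzed without mixing [6], but it is not exact. To our knowledge, we give the first finite-sample guarantees for the blind problem of [1]. Our contributions are the following.

1. We introduce a leverage-weighted volume program. For random sparse inputs and arbitrary $A_\natural$, we prove that two conditions on an observed Gram matrix suffice for exact recovery (Theorem III.1).
2. We derive sample bounds for the weighted and the original program (Theorem IV.1). One of them holds for every controllable system with spectral radius at most one and does not depend on $(A_\natural,B_\natural)$.
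3. We prove converses (Theorem IV.2). The original program is inconsistent for every explosive system and needs about $n^2$ samples on a chain of integrators. It can also need exponentially more samples than the weighted program.

### A. Notation

We write $[T]=\{0,\dots,T-1\}$, $\|w\|_V^2=w^\top Vw$ and $\operatorname{vol}(B)=\sqrt{\det B^\top B}$. The Euclidean and operator norms are $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, the entrywise product is $\odot$, and $e_i$ is a standard basis vector. The controllability Gramian is $\Gamma_k=\sum_{j<k}A_\natural^jB_\natural B_\natural^\top (A_\natural^j)^\top$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Background

### A. Identifiability by Volume Minimization

For $\mu>0$ and weights $\omega_t>0$, consider

$$\min_{A,B,U}\ \operatorname{vol}(B)\quad\text{s.t.}\quad X_+=AX^\top+BU^\top,\qquad \max_i\sum_t\omega_t|U_{ti}|\le T\mu. \tag{$\mathrm P_\omega$}$$

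The program (P) of [1] is the case $\omega\equiv1$. We say that a program *identifies the system* if it has a global optimum and every global optimum equals $(A_\natural,B_\natural,U_\natural)$, up to a common permutation and reciprocal scaling of the columns of $B_\natural$ and $U_\natural$. Put

$$F(w,v)=\sum_{t\in[T]}\omega_t\,|\langle x_t,w\rangle+\langle u_t,v\rangle|,\qquad N_i=F(0,e_i).$$

**Definition II.1** (Scattering). The trajectory is *$\omega$-scattering* if every $N_i$ is positive and

$$F(w,v)>\|N\odot v\|\quad\text{unless } w=0\text{ and }\|v\|_0\le1. \tag{2}$$

For $\omega\equiv1$ this is persistent scattering, in the form given by [1, Prop. III.1].

**Theorem II.1** (Poe et al. [1]). *If the trajectory is persistently scattering, then (P) identifies the system.*

### B. Random Sparse Inputs

Throughout, $x_0$ is deterministic and $u_{ti}=b_{ti}\sigma_{ti}g_{ti}$, with all factors independent. Here $b_{ti}$ is Bernoulli with mean $\theta\in(0,1)$, $g_{ti}$ is standard Gaussian, and the $\sigma_{ti}>0$ are identically distributed with

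$$\mathbb E|\sigma g|=1,\qquad \mathbb E\,e^{|\sigma g|/4}\le2.$$

This covers the Bernoulli–Gaussian and Bernoulli–Laplace models, since the input scale can be absorbed into $B_\natural$. Let $\mathcal F_t$ be generated by $u_0,\dots,u_{t-1}$. Fix $\delta\in(0,1/2)$ and set

$$\zeta=1-\theta,\qquad \chi_{ti}=1-b_{ti},\qquad \Lambda=4\log(T/\delta).$$

We call an event *likely* if it fails with probability at most $CT^3e^{-\Lambda}\le C\delta/T$. Each proof intersects a bounded number of likely events. Our hypotheses make $T$ large enough that the total failure probability is below $\delta$.

**Theorem II.2** (Matrix Chernoff [14]). *Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb EY$. Then $\mathbb P(\lambda_{\min}(Y)\le\mu_-/2)\le de^{-\mu_-/(8R)}$, and $\mathbb P(\|Y\|\ge s)\le d\,2^{-s/R}$ for $s\ge2e\mu_+$.*

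## III. Blind Identification from Excitation

A sample that dominates some direction of the state space can be fitted by perturbing $A$, at the expense of the true input. We prevent this by capping the leverage of each sample. For a sufficiently small absolute constant $c_0>0$, let

$$\eta=\frac{\zeta^2}{128\Lambda},\qquad \gamma=\frac{c_0\theta\zeta^4}{\Lambda},\qquad K=\frac{n\Lambda}{c_0\zeta^3}.$$

In this section and its proofs, $c$ and $C$ do not depend on $c_0$, and we assume

$$T\ge \frac{n\Lambda^2}{\gamma}=\frac{n\Lambda^3}{c_0\theta\zeta^4}. \tag{3}$$

**Definition III.1** (Leverage Weights). Given a deterministic $V_0\succ0$, define

$$\omega_t=\min\Big\{1,\frac{\sqrt\eta}{\|x_t\|_{V_t^{-1}}}\Big\},\qquad a_t=\omega_tx_t,\qquad V_{t+1}=V_t+a_ta_t^\top,$$

with $\omega_t=1$ if $x_t=0$. Write $L=\log\det(V_0^{-1}V_T)$ and $W=\sum_t\omega_t$.

Weights depending on the past were used for $\ell_1$ autoregression by Ling [7], and a similar clipping rule appears in robust linear bandits [8]. Since $(\mathrm P_\omega)$ is (P) applied to the pairs $(\omega_tx_t,\omega_tx_{t+1})$, the solver of [1] can be run on it unchanged.

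**Definition III.2** (Evenly Exciting). The trajectory is *evenly exciting* if

$$V_T\succeq KV_0\qquad\text{and}\qquad L\le\gamma T.$$

The first condition is a quantitative form of $\operatorname{rank}X=n$. The second limits the growth of the states. Neither involves the unobserved inputs or the system matrices.

By construction $\|a_t\|^2_{V_t^{-1}}\le\eta$, with equality when $\omega_t<1$. Each such step multiplies $\det V_t$ by $1+\eta$. Hence, if $L\le\gamma T$, then

$$\#\{t:\omega_t<1\}\le 2L/\eta\le256c_0\theta\zeta^2T,\qquad W\ge T/2. \tag{4}$$

We use three propositions, the first of which is Theorem II.1 with weights.

**Proposition III.1.** *If the trajectory is $\omega$-scattering, then $(\mathrm P_\omega)$ identifies the system.*

*Proof.* See the appendix. ∎

Next, define the mean of a single term and the part of $F$ on which channel $i$ is silent:

$$\nu(v)=\mathbb E|\langle u_t,v\rangle|,\qquad F_i(w,v)=\sum_t\chi_{ti}\,\omega_t\,|\langle x_t,w\rangle+\langle u_t,v\rangle|.$$

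Lemma A.1 shows that $\nu(v)\ge\theta\|v\|$. With $\kappa=\frac12\sqrt{\zeta K}$, let

$$\mathcal E=\big\{L\le\gamma T,\ \text{ and }\ F_i(w,0)\ge\kappa\|w\|_{V_0}\text{ for all }i,w\big\}.$$

**Proposition III.2** (Uniform Bounds). *Let $\varepsilon=\zeta^2/128$. It is likely that, if $\mathcal E$ occurs, then for all $w,v,i$:*

1. $F(w,v)\ge W(\nu(v)-\varepsilon\theta\|v\|)$;
2. $F(0,v)\le W(\nu(v)+\varepsilon\theta\|v\|)$;
3. $F_i(w,v)\ge\zeta W\nu(v)/2$ *whenever $v_i=0$.*

*Proof.* See the appendix. ∎

These bounds cannot prove (2) near the coordinate axes, where it has no slack. There we use a dual certificate.

**Proposition III.3** (Dual Certificate). *It is likely that the following holds for every $i$. With $s_t=\operatorname{sign}(u_{ti})\in\{0,\pm1\}$, there exist $q\in\mathbb R^n$ and $z\in\mathbb R^T$, with $z$ supported on $\{t:\chi_{ti}=1\}$, such that*

$$\sum_t(s_t-z_t)a_t=V_0^{1/2}q,\qquad \|z\|_\infty\le\tfrac12,\qquad \|q\|\le4\sqrt{n\Lambda}.$$

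*Moreover, the vector $d$ with $d_i=0$ and $d_j=\sum_t(s_t-z_t)\omega_tu_{tj}$ for $j\ne i$ satisfies*

$$\|d\|\le C\zeta^{-1}\sqrt{\Lambda(L+m)\theta T}.$$

*Proof.* See the appendix. We expand each $a_t$ in terms of earlier silent samples, which makes every coordinate of $z$ a scalar martingale. No union bound over directions is needed, so $\eta$ need only be inverse logarithmic. ∎

Our main theorem replaces the hypothesis of Theorem II.1 by even excitation.

**Theorem III.1.** *Let $A_\natural$, $x_0$ and $V_0\succ0$ be arbitrary, and assume (3). With probability at least $1-\delta$, the following implication holds: if the trajectory is evenly exciting, then it is $\omega$-scattering and $(\mathrm P_\omega)$ identifies the system. The same is true with the event $\mathcal E$ in place of even excitation.*

*Proof.* We work on the likely events of Propositions III.2 and III.3 and Lemma A.2. That lemma gives $V_0+\zeta^{-1}\sum_t\chi_{ti}a_ta_t^\top\succeq V_T/2$. Under even excitation, therefore,

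$$F_i(w,0)^2\ge\sum_t\chi_{ti}\langle a_t,w\rangle^2\ge\zeta(K/2-1)\|w\|_{V_0}^2\ge\kappa^2\|w\|^2_{V_0}.$$

So it suffices to assume $\mathcal E$. Since $\nu(e_j)=\theta$, Proposition III.2 gives $|N_j-\theta W|\le\varepsilon\theta W$ for all $j$.

*A sharp bound at each axis.* Fix $i$ and write $v=v_ie_i+v'$ with $v'_i=0$. By symmetry, assume $v_i\ge0$. Put

$$r_t=\omega_t(\langle x_t,w\rangle+\langle u_t,v'\rangle),\qquad S=F_i(w,v')=\sum_t\chi_{ti}|r_t|.$$

Using $|y|\ge s_ty$ at the times when channel $i$ is active, and then Proposition III.3, we obtain

$$\begin{aligned}F(w,v)&\ge v_iN_i+S+\sum_ts_tr_t\\&=v_iN_i+S+\sum_tz_tr_t+\langle V_0^{1/2}q,w\rangle+\langle d,v'\rangle .\end{aligned}$$

We bound the last three terms. First, $|\sum_tz_tr_t|\le S/2$. Second, Proposition III.2 gives

$$F_i(w,0)\le S+F(0,v')\le S+2W\nu(v')\le5S/\zeta,$$

so that

$$|\langle V_0^{1/2}q,w\rangle|\le4\sqrt{n\Lambda}\,F_i(w,0)/\kappa\le40\sqrt{c_0}\,S.$$

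Third, $L+m\le2\gamma T$ and $S\ge\zeta\theta T\|v'\|/4$, so

$$|\langle d,v'\rangle|\le C\sqrt{c_0}\,\zeta\theta T\|v'\|\le C\sqrt{c_0}\,S.$$

For small $c_0$ we conclude that

$$F(w,v)\ge|v_i|N_i+\tfrac14F_i(w,v')\ge|v_i|N_i+\tfrac18\zeta\theta W\|v'\|. \tag{5}$$

*Verification of (2).* If $\|v\|_0\le1$ and $w\neq0$, then (2) follows from the first inequality in (5), because $F_i(w,0)>0$.

Now let $\|v\|_0\ge2$. Normalize $\|v\|=1$, let $v_i$ be an entry of largest modulus, and set $\beta=\|v'\|>0$. If $\beta\le\zeta/16$, then by (5),

$$\|N\odot v\|\le|v_i|N_i+\frac{\beta^2\max_jN_j^2}{2|v_i|N_i}\le|v_i|N_i+\theta W\beta^2<F(w,v).$$

If $\beta>\zeta/16$, then Proposition III.2 and Lemma A.1(4) give

$$F(w,v)\ge\theta W(1+\zeta\beta/4-\varepsilon)>\theta W(1+\varepsilon)\ge\|N\odot v\|.$$

Thus the trajectory is $\omega$-scattering, and Proposition III.1 applies. ∎

## IV. Sample Complexity

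We now bound the trajectory length needed for these conditions to hold. Theorem III.1 also yields results for the original program (P), by choosing $V_0$ so large that every weight equals one. In that case $V_0$ is used only in the analysis. From here on $c_0$ is fixed.

**Theorem IV.1.** *Let $(A_\natural,B_\natural)$ be controllable. Each of the following conclusions holds with probability at least $1-\delta$.*

*(a) Let $V_0\preceq\Gamma_k$ for some $k$, and put $H=\sum_{t<T}\mathbb E\,x_tx_t^\top$ and $D=\log\det(I+V_0^{-1}H)$. If*

$$T\ge \frac{C(k+\Lambda)(D+n\Lambda^2)}{\theta\zeta^4},$$

*then the trajectory is evenly exciting and $(\mathrm P_\omega)$ identifies the system.*

*(b) Let $x_0=0$, and let $k$ satisfy $\Gamma_k\succ0$ and $\Gamma_T\preceq2\Gamma_k$. If*

$$T\ge \frac{Cn\Lambda(k+\Lambda^2)}{\theta\zeta^4},$$

*then the trajectory is persistently scattering and (P) identifies the system.*

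*(c) Let $x_0=0$ and $\rho(A_\natural)\le1$. If*

$$T\ge \frac{Cmn^2\Lambda^5}{\theta\zeta^5},$$

*then the trajectory is persistently scattering and (P) identifies the system.*

*Proof.* See the appendix. ∎

**Remark IV.1.** Suppose $\|A_\natural^t\|\le M(t+1)^p$, and take $V_0=\tau I$ with $\tau\le\lambda_{\min}(\Gamma_k)$. Then

$$D\le n\log\big(1+CM^2T^{2p+2}(\|B_\natural\|^2+\|x_0\|^2)/\tau\big).$$

For fixed $\theta,k,p$, part (a) thus meets the lower bound $n+m$ up to logarithmic factors, and conditioning enters only through the logarithm. For example, $k=1$ is admissible when $m=n$, and $p=0$ covers every orthogonal $A_\natural$. Part (b) applies to every stable system, with $k$ a mixing time independent of $T$.

**Theorem IV.2.** *Let $\pi_T$ be the probability that (P) does not identify the system.*

*(a) If the system is controllable, $x_0=0$ and $\rho(A_\natural)>1$, then $\liminf_{T\to\infty}\pi_T>0$.*

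*(b) Let $A_\natural$ be the upper Jordan block of size $n\ge2$ with eigenvalue $1$, let $B_\natural$ be the last basis vector, and let $x_0=0$. Then $\pi_T\ge c\theta^2$ whenever $4\le T\le cn^2/\log^2n$.*

*(c) If $A_\natural=0$, $B_\natural=I_n$ and $x_0=Re_0$ with $R\ge1$, then $\pi_T\ge1-\zeta^n-T/R$.*

*Proof.* See the appendix. ∎

Part (b) shows that Theorem IV.1(c) is tight up to logarithmic factors for $m=1$, fixed $\theta$ and small $\delta$. In part (c), (P) needs $T$ of order $R$. By contrast, Theorem IV.1(a) with $V_0=I$ shows that $(\mathrm P_\omega)$ needs only $\tilde O(n+\log R)$ samples. The weighted program therefore identifies systems from trajectories that are not persistently scattering.

Combining Theorems IV.1(c), IV.2(a) and II.1 gives an exact characterization.

**Corollary IV.1.** *Consider a controllable system with $x_0=0$ and any $\theta\in(0,1)$. As $T\to\infty$, the following are equivalent:*

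1. *The trajectory is persistently scattering with probability tending to one.*
2. *(P) identifies the system with probability tending to one.*
3. $\rho(A_\natural)\le1$.

**Table I.** Guarantees for blind identification at fixed density.

| Result | Program | Hypothesis | Samples |
|---|---|---|---|
| Poe et al. [1] | (P) | Persistent scattering | Not quantified |
| Thm. IV.1(a) | $(\mathrm P_\omega)$ | $V_0\preceq\Gamma_k$ | $\tilde O(k(n+D))$ |
| Thm. IV.1(b) | (P) | $\Gamma_T\preceq2\Gamma_k$, $x_0=0$ | $\tilde O(kn)$ |
| Thms. IV.1(c), IV.2(b) | (P) | $\rho(A_\natural)\le1$, $x_0=0$ | $\tilde O(mn^2)$; worst case $\tilde\Omega(n^2)$ |
| Thm. IV.2(a) | (P) | $\rho(A_\natural)>1$, $x_0=0$ | Inconsistent |

## V. Conclusions

For random sparse inputs, scattering follows from excitation once no sample has large leverage. This yields an identifiability test on the observed states, nearly optimal sample bounds without mixing, and the exact class of systems on which the original volume program is consistent.

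Unlike Theorem II.1, our results need an input model with independent entries. We have not optimized the constants or the dependence on $\theta$, and we do not know whether the factor $m$ in Theorem IV.1(c) is necessary. As in [1], the guarantees concern global optima, and global convergence of a solver remains open.

## Appendix: Proofs and Lemmata

*Proof (Proposition III.1).* This is the argument of [1], [3]. Scattering implies that $[X,U_\natural]$ has full column rank. With $P=I-XX^\dagger$, every feasible triple satisfies $BU^\top P=B_\natural U_\natural^\top P$, and this matrix has rank $m$. Hence $B=B_\natural\Phi^{-\top}$ and $U=U_\natural\Phi+X\Psi$ for some $\Psi$ and some invertible $\Phi$. In particular, $\operatorname{vol}(B)=\operatorname{vol}(B_\natural)/|\det\Phi|$.

Writing $\Phi_j,\Psi_j$ for columns, Hadamard's inequality gives

$$|\det\Phi|\prod_iN_i\le\prod_j\|N\odot\Phi_j\|\le\prod_jF(\Psi_j,\Phi_j)\le(T\mu)^m.$$

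The rescaled ground truth attains equality. By (2), equality forces $\Psi=0$ and makes each $\Phi_j$ one-sparse. Then $BU^\top=B_\natural U_\natural^\top$, and so $A=A_\natural$. ∎

**Lemma A.1** (Linear Forms). *Let $\xi$ be a linear combination of distinct input entries whose coefficients form a deterministic unit vector.*

1. *For $|\lambda|\le1/4$, $\mathbb E\cosh(\lambda\xi)\le1+32\theta\lambda^2$. Also $\theta\le\mathbb E\xi^2\le C\theta$, $\mathbb E\xi^4\le C\theta$, and $\mathbb P(|\xi|>C\Lambda)\le e^{-\Lambda}$.*
2. *For every real $a$, $|a+\xi|$ stochastically dominates $|\xi|$.*
3. $\mathbb E\min(\xi^2,1)\ge c\theta$.
4. *If $\|v\|=1$, $v_i$ is an entry of largest modulus, and $\beta=\sqrt{1-v_i^2}$, then $\nu(v)\ge\theta(1+\zeta\beta/4)$.*

*Proof.* (1) Since $\cosh(\lambda y)-1\le16\lambda^2(\cosh(y/4)-1)$, each entry satisfies $\mathbb Ee^{\lambda u_{ti}}\le1+16\theta\lambda^2$. Hence $\mathbb Ee^{\lambda\xi}\le e^{16\theta\lambda^2}\le1+32\theta\lambda^2$. The upper bounds follow by taking $\lambda=1/4$, and $\mathbb E\xi^2=\theta\,\mathbb E(\sigma g)^2\ge\theta$.

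(2) Given all $b$ and $\sigma$, the variable $\xi$ is a centered Gaussian, for which the claim is standard.

(3) For $R\ge1$ we have $\min(y^2,1)\ge(y^2-y^4/R)/R$. Use (1) with $R$ a large constant.

(4) Let $Y=\sum_jb_jv_j^2\in[0,1]$. Integrating over $g$ and applying Jensen's inequality in $\sigma$ gives $\nu(v)\ge\mathbb E\sqrt Y$. If $v_i^2\le1/2$, use $\sqrt Y\ge Y+Y(1-Y)/2$ to get

$$\mathbb E\sqrt Y\ge\theta+\tfrac12\theta\zeta\Big(1-\sum_jv_j^4\Big)\ge\theta+\theta\zeta/4.$$

If $v_i^2>1/2$, condition on $b_i$. The rest of $Y$ lies in $[0,\beta^2]$ and has mean $\theta\beta^2$. Bounding the square root below by its chord gives

$$\mathbb E\sqrt Y\ge\theta\big(1-\zeta(1-|v_i|)\big)+\zeta\theta\beta\ge\theta+\theta\zeta\beta/2,$$

because $1-|v_i|=\beta^2/(1+|v_i|)\le\beta/2$. ∎

By part (1) of the lemma and assumption (3), it is likely that

$$\max_{t,i}|u_{ti}|\le C\Lambda\qquad\text{and}\qquad\sum_t\|u_t\|\le T^2. \tag{6}$$

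*Proof (Proposition III.2).* We use the method of mixtures [12]. Let $\|v\|\le2$ and $0<\lambda\le1/8$. Both $x_t$ and $\omega_t\le1$ are $\mathcal F_t$-measurable. Lemma A.1 and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give, for an absolute constant $C_1$,

$$\mathbb E\big[e^{-\lambda\omega_t|\langle x_t,w\rangle+\langle u_t,v\rangle|}\,\big|\,\mathcal F_t\big]\le1-\lambda\omega_t(\nu(v)-C_1\lambda\theta). \tag{7}$$

Therefore

$$Z(w,v)=\exp\big(\lambda[W(\nu(v)-C_1\lambda\theta)-F(w,v)]\big)$$

has mean at most one. Take $\lambda=c\varepsilon$ with $C_1\lambda\le\varepsilon/2$. By Markov's inequality, it is likely that the average of $Z$ over

$$\mathcal D=\{\|w\|_{V_0}\le3T^2\}\times\{\|v\|\le2\}$$

is at most $e^\Lambda$.

Assume this, (6) and $\mathcal E$. Suppose that bound 1 fails at some $(w_*,v_*)$, where we may take $\|v_*\|=1$ by homogeneity. Then $F(w_*,v_*)\le CT$. Since $\kappa\ge1$,

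$$\|w_*\|_{V_0}\le F_i(w_*,0)\le CT+T^2\le2T^2.$$

Thus $\mathcal D$ contains

$$\mathcal N=\{\|w-w_*\|_{V_T}\le T^{-2}\}\times\{\|v-v_*\|\le T^{-2}\},$$

whose relative volume is at least $e^{-L/2-Cn\Lambda}\ge e^{-C\gamma T}$.

On $\mathcal N$, the function $F$ differs from its central value by at most $\sqrt T\,T^{-2}+1\le2$, and $W\nu$ by at most $1$. So on $\mathcal N$,

$$\log Z\ge\lambda(\varepsilon\theta W/2-3)\ge c\theta\zeta^4T.$$

The average of $Z$ over $\mathcal D$ is then at least $\exp(c\theta\zeta^4T-C\gamma T)$. For small $c_0$ this exceeds $e^\Lambda$, a contradiction.

For bound 3, restrict to $v_i=0$, so that $\chi_{ti}$ is independent of $\langle u_t,v\rangle$. By (7), $\exp(\lambda[\zeta W(\nu(v)-C_1\lambda\theta)-F_i(w,v)])$ has mean at most one. Take $\lambda$ to be a constant with $C_1\lambda\le1/4$. A violation makes the exponent at least $\lambda(\zeta\theta W/4-3)$ on $\mathcal N$, and the same contradiction follows.

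For bound 2, the inequality $e^y\le1+y+2(\cosh y-1)$ and Lemma A.1(1) show that $\exp(\lambda[F(0,v)-W(\nu(v)+C\lambda\theta)])$ has mean at most one. Take $\lambda=c\varepsilon$ and repeat the argument, averaging over $v$ alone. ∎

The next lemma says that online row sampling [9] works for adaptively chosen rows. This fact, and the idea of an evolving normalization, are due to Goranci et al. [10]. We prove the one-sided form that we need.

**Lemma A.2** (Silent Samples). *For a channel $i$, let $M_t=V_0+\zeta^{-1}\sum_{j<t}\chi_{ji}a_ja_j^\top$. It is likely that $M_t\succeq V_t/2$ for all $i$ and all $t\le T$.*

*Proof.* Let $\xi_t=3/4-\chi_{ti}/\zeta$ and

$$E_t=V_t^{-1/2}\Big(\sum_{j<t}\xi_ja_ja_j^\top\Big)V_t^{-1/2}.$$

It suffices to show $E_t\preceq I/4$. We have

$$E_{t+1}=O_tE_tO_t^\top+\xi_t\tilde a_t\tilde a_t^\top,\qquad O_t=V_{t+1}^{-1/2}V_t^{1/2},\quad\tilde a_t=V_{t+1}^{-1/2}a_t.$$

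Here $O_t$ and $\tilde a_t$ are $\mathcal F_t$-measurable, $\|O_t\|\le1$, and $\|\tilde a_t\|^2\le\eta$.

Since $\xi_t\le1$, $\mathbb E\xi_t=-1/4$ and $\mathbb E\xi_t^2\le1/\zeta$, we have $\mathbb Ee^{s\xi_t}\le1-s/4+s^2/\zeta\le1$ for $0\le s\le\zeta/4$. With $\lambda=\zeta/(4\eta)$, the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ gives

$$\mathbb E[\operatorname{tr}e^{\lambda E_{t+1}}\mid\mathcal F_t]\le\operatorname{tr}e^{\lambda O_tE_tO_t^\top}\le\operatorname{tr}e^{\lambda E_t}+n.$$

The last step holds because congruence by an invertible contraction multiplies each ordered eigenvalue by a number in $(0,1]$, by Ostrowski's theorem [15, Thm. 4.5.9].

Hence $\mathbb P(\lambda_{\max}(E_t)>1/4)\le n(T+1)e^{-\lambda/4}$, where $\lambda/4\ge8\Lambda$. Take a union bound over $i$ and $t$. ∎

*Proof (Proposition III.3).* The use of coefficients that depend only on the past is in the spirit of online decorrelation [11]. Fix $i$. We claim that for each $j$ and each $\mathcal F_j$-measurable vector $y$,

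$$\Big|\sum_{j\le t<T}s_t\,y^\top M_t^{-1}a_t\Big|\le4\sqrt\Lambda\,\|y\|_{M_j^{-1}} \tag{8}$$

holds on the event of Lemma A.2, outside a set of probability $2e^{-\Lambda}$.

Normalize $\|y\|_{M_j^{-1}}=1$, and let $\alpha_t=y^\top M_t^{-1}a_t\,\mathbf 1\{M_t\succeq V_t/2\}$. This is $\mathcal F_t$-measurable, and $\alpha_t^2\le2\eta$. By the Sherman–Morrison formula,

$$y^\top(M_t^{-1}-M_{t+1}^{-1})y=\frac{\chi_{ti}(y^\top M_t^{-1}a_t)^2}{\zeta+\|a_t\|^2_{M_t^{-1}}}\ge\frac{\chi_{ti}\alpha_t^2}{2\zeta}.$$

Summing over $t\ge j$ gives $\sum_t\chi_{ti}\alpha_t^2\le2\zeta$. Let $\lambda=\sqrt\Lambda/2$, so that $2\lambda^2\alpha_t^2/\zeta\le1$. Then

$$\begin{aligned}\mathbb E\big[e^{\pm\lambda s_t\alpha_t-2\lambda^2\chi_{ti}\alpha_t^2/\zeta}\,\big|\,\mathcal F_t\big]&=\theta\cosh(\lambda\alpha_t)+\zeta e^{-2\lambda^2\alpha_t^2/\zeta}\\&\le1+\theta\lambda^2\alpha_t^2-\lambda^2\alpha_t^2\le1.\end{aligned}$$

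Markov's inequality yields $\lambda|\sum_ts_t\alpha_t|\le4\lambda^2+\Lambda$ outside probability $2e^{-\Lambda}$, which is (8).

Now expand

$$a_t=M_tM_t^{-1}a_t=V_0M_t^{-1}a_t+\zeta^{-1}\sum_{j<t}\chi_{ji}\,a_j\,(a_j^\top M_t^{-1}a_t).$$

Multiplying by $s_t$ and summing proves the required identity, with

$$q=V_0^{1/2}\sum_ts_tM_t^{-1}a_t,\qquad z_j=\frac{\chi_{ji}}{\zeta}\sum_{t>j}s_t\,a_j^\top M_t^{-1}a_t.$$

Apply (8) from time $0$ with $y=V_0^{1/2}e_l$, and from time $j+1$ with $y=a_j$. Over all channels there are $m(n+T)$ applications, so it is likely that

$$|q_l|\le4\sqrt\Lambda,\qquad|z_j|\le\frac{\sqrt{32\Lambda}}{\zeta}\|a_j\|_{V_{j+1}^{-1}}\le\frac12.$$

Since $\|a_j\|^2_{V_{j+1}^{-1}}=1-\det V_j/\det V_{j+1}\le\log(\det V_{j+1}/\det V_j)$, we also get $\|z\|^2\le32\Lambda L/\zeta^2$.

It remains to bound $d$. Apply Theorem II.2 to the matrices $u_tu_t^\top\mathbf 1\{\|u_t\|_\infty\le C\Lambda\}$, with $R=Cm\Lambda^2$. By (3) and (6), it is likely that $\|U_\natural\|^2\le C\theta T$. The contribution of $z$ to $d$ therefore has norm at most $\|U_\natural\|\|z\|\le C\zeta^{-1}\sqrt{\Lambda L\theta T}$.

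For $j\ne i$, the sign $s_t$ is symmetric and independent of $(\mathcal F_t,u_{tj})$. Hence

$$\exp\Big(\pm\lambda\sum_ts_t\omega_tu_{tj}-\frac{\lambda^2}{2}\sum_tu_{tj}^2\Big)$$

has mean at most one. Taking $\lambda=\sqrt{\Lambda/(\theta T)}$, it is likely that $|\sum_ts_t\omega_tu_{tj}|\le C\sqrt{\Lambda\theta T}$ for all $i\ne j$. So $s$ contributes at most $C\sqrt{m\Lambda\theta T}$ to $\|d\|$. ∎

The following lemma is a truncated version of the block small-ball method of [6]. Let $\varphi(y)=\min(y^2,1)$.

**Lemma A.3** (Excitation). *Suppose $\Gamma_k\succ0$ and $\theta\zeta T\ge Ck(D_k+n\Lambda)$, where $D_k=\log\det(I+\Gamma_k^{-1}H)$. It is likely that*

$$\sum_t\chi_{ti}\,\varphi(\langle x_t,w\rangle)\ge c_1\zeta\theta T\qquad\text{for all } i \text{ and all }\|w\|_{\Gamma_k}=1.$$

*The absolute constant $c_1>0$ does not depend on $c_0$.*

*Proof.* Fix $i,w$, and let $Y_t\in[0,1]$ be the $t$-th summand, which is $\mathcal F_{t+1}$-measurable. For $t\ge k$, the variable $\langle x_t,w\rangle$ is an $\mathcal F_{t-k}$-measurable shift of a unit linear form in $u_{t-k},\dots,u_{t-1}$. Lemma A.1(2),(3) and $e^{-Y_t}\le1-Y_t/2$ give

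$$\mathbb E[e^{-Y_t}\mid\mathcal F_{t-k}]\le e^{-c\zeta\theta}.$$

Iterate along each residue class modulo $k+1$, and combine the classes by Hölder's inequality:

$$\mathbb E\exp\Big(-\frac1{k+1}\sum_{t\ge k}Y_t\Big)\le\exp\Big(-\frac{c\zeta\theta(T-k)}{k+1}\Big).$$

Thus $\sum_tY_t\ge2c_1\zeta\theta T$ outside probability $e^{-c\zeta\theta T/k}$.

Let $\bar H=\Gamma_k+H$. By comparing volumes, the $\Gamma_k$-unit sphere has an $e^{-\Lambda}$-net in the $\bar H$-norm with at most $(3e^\Lambda)^ne^{D_k/2}$ points. Our hypothesis permits a union bound over this net and over $i$.

By Markov's inequality, it is likely that $\sum_t\|x_t\|^2_{\bar H^{-1}}\le ne^\Lambda$. Since $\varphi$ is 2-Lipschitz, passing to the nearest net point changes the sum by at most $2\sqrt{Tne^\Lambda}\,e^{-\Lambda}\le1\le c_1\zeta\theta T$. ∎

*Proof (Theorem IV.1).* In each part, the hypothesis implies (3). For any deterministic $V_0$, the trace of $(V_0+H)^{-1}(V_0+X^\top X)$ has mean $n$. Since $V_T\preceq V_0+X^\top X$, Markov's inequality and the AM–GM inequality show that it is likely that

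$$L\le\log\det(I+V_0^{-1}H)+n\Lambda. \tag{9}$$

**(a)** By (9), $L\le\gamma T$. Lemma A.3 applies because $D_k\le D$. We may assume $c_0\le c_1/512$, so that by (4) at most $c_1\zeta\theta T/2$ samples have $\omega_t<1$. Each contributes at most one to the sum in Lemma A.3. Discarding them leaves

$$V_T\succeq\tfrac12c_1\zeta\theta T\,\Gamma_k\succeq KV_0,$$

and Theorem III.1 applies.

**(b)** Each coordinate of $\Gamma_k^{-1/2}x_t$ is a linear form in the inputs with coefficient norm at most $\sqrt2$. So it is likely that $\|x_t\|^2_{\Gamma_k^{-1}}\le C_2n\Lambda^2$ for all $t$, with $C_2$ absolute.

Choose $V_0=C_2n\Lambda^2\eta^{-1}\Gamma_k$. Then all weights equal one, and $L\le n\log(1+T)\le\gamma T$. Also $H\preceq CT\Gamma_k$, so $D_k\le Cn\Lambda$. Lemma A.3 and $|y|\ge\varphi(y)$ give

$$F_i(w,0)\ge c_1\zeta\theta T\|w\|_{\Gamma_k}\ge\kappa\|w\|_{V_0},$$

since $\kappa\|w\|_{V_0}\le Cn\Lambda^2\zeta^{-2}\|w\|_{\Gamma_k}$. Hence $\mathcal E$ occurs, and Theorem III.1 applies with $\omega\equiv1$.

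**(c)** We predict each state from its past using a filter with small coefficients. Prefiltering was used for marginally stable least squares in [13].

*The filter.* Let $p(z)=\det(I-zA_\natural)$, $J=\lceil8n/\eta\rceil$ and $\varrho=1-1/J$. Define

$$f(z)=\frac{p(z)}{p(\varrho z)}=\sum_{l\ge0}f_lz^l,\qquad f_0=1.$$

For complex $|y|\le1$,

$$|1-\varrho y|^2-\varrho|1-y|^2=(1-\varrho)(1-\varrho|y|^2)\ge0.$$

All eigenvalues of $A_\natural$ lie in the closed unit disc, so $|f|^2\le\varrho^{-n}\le1+\eta/2$ on the unit circle. By Parseval's identity, $\sum_{l\ge1}f_l^2\le\eta/2$.

The filtered states are

$$y_t=\sum_{l\le t}f_lx_{t-l}=\sum_{j<t}G_ju_{t-1-j},\qquad\sum_jG_jz^j=\frac{\operatorname{adj}(I-zA_\natural)B_\natural}{p(\varrho z)}.$$

Set $k=n+\lceil2nJ\Lambda\rceil$, so that $k\le Cn^2\Lambda^2/\zeta^2\le T/4$. Let $Q=\sum_{j<k}G_jG_j^\top$.

*Short memory.* Fix $w$. The row polynomial $h(z)=w^\top\operatorname{adj}(I-zA_\natural)B_\natural$ has degree below $n$. The absolute values of the coefficients of $p(\varrho z)$ sum to at most $2^n$. Since $h(z)=p(\varrho z)\sum_jw^\top G_jz^j$, the coefficients of $h$ have Euclidean norm at most $2^n\|w\|_Q$. Controllability gives $h\ne0$ for $w\neq0$, so $Q\succ0$.

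The $l$-th coefficients of $1/p(\varrho z)$ and $1/p(z)$ have modulus at most $(l+1)^n\varrho^l$ and $(l+1)^n$, respectively. Hence, for $j<T$,

$$\|w^\top G_j\|\le\sqrt n\,(2T)^n\varrho^{j-n}\|w\|_Q,\qquad\|w^\top A_\natural^jB_\natural\|\le\sqrt n\,(2T)^n\|w\|_Q. \tag{10}$$

For $j\ge k$, the first bound is at most $T^{-4}\|w\|_Q$. Let $\bar y_t$ be $y_t$ with the lags $j\ge k$ removed. By (6), $\|y_t-\bar y_t\|_{Q^{-1}}\le T^{-2}$. Applying Lemma A.1(1) to the coordinates of $Q^{-1/2}\bar y_t$, it is likely that $\|y_t\|^2_{Q^{-1}}\le C_3n\Lambda^2$ for all $t$, with $C_3\ge1$ absolute.

*All weights equal one.* Choose $V_0=2C_3n\Lambda^2\eta^{-1}Q$. Suppose that $\omega_j=1$ for all $j<t$. Since $x_t=y_t-\sum_{l=1}^tf_lx_{t-l}$, the Cauchy–Schwarz inequality gives

$$\langle x_t,w\rangle^2\le\Big(\|y_t\|_{V_0^{-1}}^2+\sum_{l\ge1}f_l^2\Big)\|w\|_{V_t}^2\le\eta\|w\|^2_{V_t}\quad\text{for all }w.$$

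So $\omega_t=1$, and by induction $\omega\equiv1$. Moreover, (9) and (10) give $L\le Cn^2\Lambda\le\gamma T$.

*Excitation.* Cut time into $\lfloor T/2k\rfloor$ blocks of length $2k$. For block $b$, let $Y_b$ be the sum of $Q^{-1/2}\bar y_t\bar y_t^\top Q^{-1/2}$ over its second half. Each $Y_b$ depends only on the inputs in its own block, and $\mathbb EY_b\succeq k\theta I$.

For $\|w\|_Q=1$, the values $\langle\bar y_t,w\rangle$ in this sum are entries of the circular convolution of the block's inputs with the unit-norm sequence $(w^\top G_j)_{j<k}$. Parseval's identity therefore gives $\|Y_b\|\le\max_l\|\hat u_l\|^2$, where $\hat u_0,\dots,\hat u_{2k-1}\in\mathbb C^m$ is the unnormalized discrete Fourier transform of those inputs. By Lemma A.1(1),

$$\|Y_b\|\le R:=Cmk\Lambda^2$$

outside probability $4kme^{-\Lambda}\le T^{-2}$.

For a unit vector $v$, Minkowski's inequality gives $\mathbb E(v^\top Y_bv)^2\le Ck^2\theta$. Hence

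$$\mathbb E\big[Y_b\mathbf 1\{\|Y_b\|\le R\}\big]\succeq(k\theta-Ck\sqrt\theta/T)I\succeq\tfrac12k\theta I.$$

Since $\theta T\ge CR\Lambda$, Theorem II.2 shows that $\sum_bY_b\succeq(\theta T/16)I$ is likely. Finally, $|f|^2\le2$ on the circle, so

$$\sum_t\langle x_t,w\rangle^2\ge\frac12\sum_t\langle y_t,w\rangle^2\ge c\theta T\|w\|_Q^2\ge K\|w\|_{V_0}^2,$$

where we used $KV_0\preceq Cn^2\Lambda^4\zeta^{-5}Q$. The trajectory is evenly exciting with $\omega\equiv1$, and Theorem III.1 applies. ∎

*Proof (Theorem IV.2).* We first give a criterion for failure. Suppose there are $r\in\operatorname{img}(X)$, a channel $i$ and a set $\mathcal S\subseteq[T]$ such that

$$u_{ti}\ne0\ \text{ and }\ u_{ti}r_t\ge0\ \text{ on }\mathcal S,\qquad\sum_{t\in\mathcal S}|r_t|>\sum_{t\notin\mathcal S}|r_t|. \tag{11}$$

Subtracting a small multiple of $r$ from the $i$-th column of $U_\natural$ strictly decreases its $\ell_1$ norm, and the change can be absorbed into $A$. Make the corresponding change in any feasible triple equivalent to the ground truth. The column can then be scaled up, and the matching column of $B$ scaled down, which lowers $\operatorname{vol}(B)$. Thus (11) implies that (P) fails.

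**(a)** Let $\psi^\top A_\natural=\lambda\psi^\top$ with $|\lambda|>1$ and $\psi\in\mathbb C^n\setminus\{0\}$. Controllability gives $\psi^\top B_\natural\ne0$. With $\xi_t=\psi^\top x_t$, almost surely

$$\lambda^{-t}\xi_t\to\xi_\infty=\sum_{j\ge0}\lambda^{-j-1}\psi^\top B_\natural u_j.$$

Given all $b$ and $\sigma$, this limit is Gaussian with almost surely positive variance. Hence $\xi_\infty\ne0$ almost surely.

Fix $\ell$ with $|\lambda|^{1-\ell}<|\lambda|-1$. Choose an $\mathcal F_{T-\ell}$-measurable $\alpha$ of modulus one with $\alpha\lambda^{\ell-1}\xi_{T-\ell}\ge0$, and put $r_t=\operatorname{Re}(\alpha\xi_t)$. Then $r\in\operatorname{img}(X)$, and almost surely

$$\frac{r_{T-1}}{|\lambda|^{T-1}|\xi_\infty|}\to1,\qquad\limsup_{T\to\infty}\frac{\sum_{t<T-\ell}|r_t|}{|\lambda|^{T-1}|\xi_\infty|}\le\frac{|\lambda|^{1-\ell}}{|\lambda|-1}<1.$$

So the strict inequality in (11) holds for $\mathcal S=\{T-\ell,\dots,T-1\}$ with probability tending to one. For $t\in\mathcal S$, $r_t$ is $\mathcal F_t$-measurable, so the sign conditions hold for a fixed channel with probability at least $(\theta/2)^\ell$. Hence $\liminf\pi_T\ge(\theta/2)^\ell$.

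**(b)** The entries of $A_\natural^jB_\natural$ are $\binom jl$ for $l<n$. Therefore $r_t=\sum_{j<t}h(j)u_{t-1-j}$ defines an element of $\operatorname{img}(X)$ for every polynomial $h$ of degree below $n$.

Let $h$ be the Chebyshev polynomial of degree $n-1$, rescaled to the interval $[0,T-3]$. Then $|h|\le1$ on that interval. In the stated range of $T$,

$$h(T-2)\ge\tfrac12(1+2/\sqrt T)^{n-1}>9T^2.$$

The events $|u_0|\ge1/2$, $\sum_{j=1}^{T-2}|u_j|\le2T$ and $u_{T-1}\ne0$ are independent. By the Paley–Zygmund and Markov inequalities, they occur together with probability at least $c\theta^2$. When they do, $|r_t|\le5T|u_0|$ for $t\le T-2$, while

$$|r_{T-1}|\ge(h(T-2)-4T)|u_0|>5T^2|u_0|.$$

So $r$ or $-r$ satisfies (11) with $\mathcal S=\{T-1\}$.

**(c)** Take $r_t=\langle x_t,e_0\rangle$, so that $r_0=R$. By Markov's inequality, $\sum_{t\ge1}|r_t|<R$ outside probability $T/R$. Some channel is active at time $0$ outside probability $\zeta^n$. When both events occur, $r$ or $-r$ satisfies (11) with $\mathcal S=\{0\}$. ∎
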